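# Online Learning in Constrained MDPs with Non-Stationary Transition Kernels: Optimal Rates with Known and Unknown Variation Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Markov decision processes (CMDPs) model sequential decisions under resource or safety requirements. We study episodic CMDPs whose rewards, costs and transition kernels are unknown and drift by a total amount $V$ over $T$ episodes. When $V$ is not known in advance, the best previous dynamic regret bound for tabular CMDPs is $\tilde O(V^{1/3}T^{8/9})$. We give a polynomial-time sliding-window policy that attains the optimal rate $\tilde O(V^{1/3}T^{2/3}+\sqrt T)$ for regret and constraint violation together. The policy knows neither $V$ nor the Slater margin $\xi$, and its guarantee allows no cancellation between episodes. Its regret carries a factor $1/\xi$, which we prove necessary at this level of violation. We also settle the case without Slater's condition. If $V$ is known, the optimal rate is $V^{1/3}T^{2/3}$ when regret may cancel between episodes and $V^{1/4}T^{3/4}$ when it may not. If $V$ is unknown, no policy is sub-linear for all $V=o(T)$.

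## 1 Introduction

Constrained Markov decision processes (CMDPs) are a standard model for control under limits on energy, delay or risk [1]. A decision maker (DM) maximizes an expected reward while keeping several expected costs below given thresholds. If the model is unknown but fixed, optimistic algorithms achieve $\tilde O(\sqrt T)$ regret and constraint violation over $T$ episodes [2]. In networked systems, however, the model seldom stays fixed. For example:

- A mobile sensor must deliver fresh updates within a power budget. As it moves, the success probability of each power level changes.
- An admission controller must keep delay below a target. As background load shifts, a rule that met the target may stop meeting it.

Without constraints, such drift is well understood. If the model varies by a total amount $V\ge1$, the optimal dynamic regret is of order $V^{1/3}T^{2/3}$ [3], and a black-box reduction attains it without knowing $V$ [4].

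That reduction detects change by comparing observed rewards with an optimistic estimate of the optimal value. Constraints break this comparison in two ways. A slightly infeasible policy can earn more than the optimum although nothing has changed. Also, a very small drift can make a much better policy feasible. Existing CMDP algorithms therefore either take $V$ as an input [5], or learn it by the Bandit-over-Bandit method and incur regret $\tilde O(V^{1/3}T^{8/9})$ [6]. This leads to the following question:

> ***Can a non-stationary CMDP be learned at the unconstrained rate without knowing its variation budget, and is strict feasibility needed for this?***

Our starting point is a design of Shisher, Tripathi, Chiang and Brinton [7] for restless bandits. They estimate a kernel on a sliding window, widen its confidence ball by a drift allowance, restrict the ball to the known support, and plan optimistically at a Lagrange price. We carry this design over to CMDPs and give the widened ball a second use, as a test for change. While the balls of all recent windows share a point, the data are explained by one stationary model, and policies found at different times can be compared inside that model.

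### 1.1 Outline and Summary of Contributions

We call a sum of per-episode errors *signed* if negative terms may cancel positive ones, and *strong* if only positive parts are added. The Slater margin $\xi\ge0$ is the slack with which the constraints can be met in every episode.

- **Known Variation Budget.** Algorithm 1 attains signed regret and strong violation $\tilde O(V^{1/3}T^{2/3})$ even when $\xi=0$ (Theorem 1). With a fixed price, it gives a trade-off between strong regret and strong violation for every $\xi$ (Theorem 2).
- **Unknown Variation Budget.** Our main result is Theorem 3. Algorithm 2 knows neither $V$ nor $\xi$, and attains strong violation $\tilde O(V^{1/3}T^{2/3})$ and strong regret $\tilde O(V^{1/3}T^{2/3}/\xi)$. It also adapts to the number of changes.
- **Lower Bounds.** Theorem 4 matches the trade-off of Theorem 2 and the factor $1/\xi$ of Theorem 3. Theorem 5 shows that adapting to $V$ is impossible when $\xi=0$.
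- **Wireless Scheduling Application.** Section 6 applies Theorem 3 to power-constrained status updating over a drifting channel.

Table 1 lists the resulting rates. They are tight in $T$, $V$ and the number of actions, up to logarithms. We do not claim tightness in the number of states or the episode length.

| Budget $V$ | Slater margin | Regret | Previous bound | This paper |
|---|---|---|---|---|
| unknown | constant | signed or strong | $V^{1/3}T^{8/9}$, signed [6] | $\tilde\Theta(V^{1/3}T^{2/3})$ |
| known | zero | signed | $(V+B_\star)^{1/3}T^{3/4}$, given local budgets [5] | $\tilde\Theta(V^{1/3}T^{2/3})$ |
| known | zero | strong | none known | $\tilde\Theta(V^{1/4}T^{3/4})$ |
| unknown | zero | signed or strong | none known | not sub-linear for all $V=o(T)$ |

*Table 1: The larger of regret and violation in tabular CMDPs, for $V\ge1$. Here $B_\star$ is the total variation of the optimal policies.*

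### 1.2 Related Works

Ding and Lavaei [5] began the study of non-stationary CMDPs, using signed errors and known budgets. They obtain $\tilde O(\xi^{-1}(V+B_\star)^{1/3}T^{2/3})$ when $\xi>0$ is known. Without strict feasibility, they require the variation inside every epoch as an input. H. Wei et al. [6] gave the first algorithm for an unknown budget. It is model-free, assumes Slater's condition, and has zero signed violation for large $T$. Our algorithms are model-based.

For constrained multi-armed bandits with a common strictly feasible point, Si Salem [8] obtains regret $\tilde O(V^{1/3}T^{7/9})$ and signed violation $\tilde O(\sqrt T)$ without knowing $V$. There, $V$ counts only the variation of the losses. Stradi et al. [9] measure non-stationarity as corruption and compete with a fixed policy. Mannor et al. [10] proved an impossibility result for arbitrarily varying constraints, whereas Theorem 5 uses a vanishing drift per episode.

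We use several existing techniques in addition to [7]. Widened confidence sets go back to [11, 12]. Optimistic linear programs and strong errors for CMDPs appear in [2]. Random restarts at several scales, and the partition of time into nearly stationary intervals, come from [13, 14, 4]; our marking probabilities are those of [4] up to a constant. Our test is in the style of Lepskii's method [15]. The exponential price follows Sinha and Vaze [16], and constraint tightening is used in [6]. Hiding a short change on a rarely played arm is an argument of Garivier and Moulines [17].

The new step behind Theorem 3 is to tighten the constraints more on shorter windows. A policy found on a short window then stays feasible, in one common model, for all sufficiently longer windows.

## 2 Online Problem Setting

We consider $T$ episodes of $H$ steps, with $S$ states, $A$ actions, $m\ge1$ constraints and a fixed initial state. We write $x=(h,s,a)$ for a step–state–action triple. A *model* $\theta$ assigns to each $x$ a parameter
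$$\theta(x)=\big(P(\cdot|x),\,c^0(x),\dots,c^m(x)\big).$$
Here $P(\cdot|x)$ is the next-state distribution, $c^0(x)\in[0,1]$ is the mean reward, and $c^1(x),\dots,c^m(x)\in[0,1]$ are the mean costs.

The models $\theta_1,\dots,\theta_T$ are unknown and fixed in advance. In episode $t$, the DM plays a policy $\pi_t$ from the set $\Pi$ of randomized Markov policies. At each visited triple $x$, it observes the next state and a reward–cost vector in $[0,1]^{m+1}$. Given the past, the law of that state and the mean of that vector are specified by $\theta_t(x)$.

Let $q^{\pi,\theta}(x)$ be the probability that $\pi$ visits $x$ under $\theta$, so that $\sum_xq^{\pi,\theta}(x)=H$. Given known thresholds $b_i\in[0,1]$, define
$$J^i(\pi,\theta)=\frac1H\sum_xq^{\pi,\theta}(x)c^i(x),\qquad f=J^0,\qquad g=\max_{1\le i\le m}(J^i-b_i).$$
The benchmark in episode $t$ and the Slater margin are
$$\mathrm{OPT}_t=\max\{f(\pi,\theta_t):g(\pi,\theta_t)\le0\},\qquad \xi=\min_t\max_\pi\big(-g(\pi,\theta_t)\big).$$
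We assume that every episode is feasible, so $\xi\in[0,1]$. The policy attaining the margin may change with $t$.

We use two standard facts. First, let $\|(P,c)\|=\|P\|_1+\max_i|c^i|$. Normalized values lie in $[0,1]$, so the value difference identity gives
$$\mathrm{dist}_\pi(\theta,\theta'):=\max_{0\le i\le m}|J^i(\pi,\theta)-J^i(\pi,\theta')|\le\sum_xq^{\pi,\theta}(x)\,\|\theta(x)-\theta'(x)\|.\tag{1}$$
The left side bounds the change in both $f$ and $g$.

Second, the occupancy measures of a model form a convex set [1]. Let $\xi>0$ and $0\le\mu\le\xi$. Mixing an optimal policy with one of margin $\xi$, with weight $\mu/\xi$ on the latter, gives a policy $\pi$ with
$$g(\pi,\theta_t)\le-\mu,\qquad f(\pi,\theta_t)\ge\mathrm{OPT}_t-\mu/\xi.\tag{2}$$

### 2.1 Lagrangian Relaxation

For a price $\lambda>0$, a margin $\mu\ge0$ and a compact set $B$ of models, let $\mathrm{PLAN}(B,\lambda,\mu)$ return a maximizer of
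$$f(\pi,\theta)-\lambda\,[g(\pi,\theta)+\mu]_+\qquad\text{over }(\pi,\theta)\in\Pi\times B.$$
This is the Lagrangian of the tightened problem, minimized over multipliers whose sum is at most $\lambda$. For the sets $B$ used below, the maximization is a linear program in the variables $q(x)$ and $q(x)\theta(x)$, as in [2].

Let $\tilde f,\tilde g$ be the values of $f,g$ at the maximizer. Suppose that some $(\pi,\theta)\in\Pi\times B$ satisfies $g(\pi,\theta)\le-\mu+y$ with $y\ge0$. Comparing objectives and using $f\in[0,1]$, we get
$$\tilde f-\lambda[\tilde g+\mu]_+\ge f(\pi,\theta)-\lambda y,\qquad \tilde g\le-\mu+y+1/\lambda.\tag{3}$$

### 2.2 The Transition Kernel Model

*Non-Stationarity:* Let $\delta_t=\max_x\|\theta_t(x)-\theta_{t-1}(x)\|$. For an interval $I=[j,e]$ of episodes, put $V(I)=\sum_{j<t\le e}\delta_t$. The variation budget $V$ is any upper bound on $V([1,T])$. The number of stationary pieces is $L=1+|\{t\ge2:\delta_t>0\}|$. We do not assume the per-episode bound $\delta_t\le V/T$ of [7] unless we say so.

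*Sparsity:* As in [7], each $P(\cdot|x)$ is supported on a known set, here of at most $\Gamma$ states. One can always take $\Gamma=S$. All models below respect these supports. The possible values of $\theta(x)$ form a convex set of diameter at most $3$.

## 3 Online Learning of CMDPs with Known Variation Budget

In this section, $V$ is known and $\xi$ may be zero.

### 3.1 Sliding Window and Confidence Bounds

Fix a failure probability $\eta\in(0,1)$, and set
$$\iota=\log\frac{10(m+1)HSAT^3}{\eta},\qquad d=81H^2\Gamma SA\,\iota^2,\qquad \rho(\ell)=\sqrt{d/\ell}.$$
We will see that $\rho(\ell)$ is the average accuracy available from $\ell$ episodes.

For a possibly empty interval $I$, let $n_I(x)$ count the visits to $x$ during $I$. Let $\hat\theta_I(x)$ be the empirical parameter, or a fixed default if $n_I(x)=0$. The confidence radius and the ball with drift allowance $\varepsilon$ are
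$$r_I(x)=3\sqrt{\frac{\Gamma\iota}{\max\{n_I(x),1\}}},\qquad B_I(\varepsilon)=\big\{\theta:\|\theta(x)-\hat\theta_I(x)\|\le2r_I(x)+\varepsilon\ \ \forall x\big\}.$$
For $j\le t$, the uncertainty of $\pi_t$ under the window starting at $j$ is
$$u_t(j)=\sum_xq^{\pi_t,\theta_t}(x)\,r_{[j,t-1]}(x).$$
It is non-decreasing in $j$.

### 3.2 Online Lagrange Prices

Algorithm 1 has an accuracy parameter $v\in[v_0,1]$, where
$$v_0=\max\big\{\sqrt{d/T},\ (2dHV/T)^{1/3}\big\}.$$
If $v_0>1$, every policy has regret and violation at most $v_0T$. Throughout, $\tilde f_t=f(\pi_t,\tilde\theta_t)$ and $\tilde g_t=g(\pi_t,\tilde\theta_t)$ denote the planner's predictions.

**Algorithm 1: Sliding-window policy with known budget**

*Input:* accuracy $v$, initial price $\lambda_1$, step size $\alpha\ge0$.

Set $w=\lceil d/v^2\rceil$ and $\varepsilon=v/H$. For $t=1,\dots,T$:

1. Set $j_t=\max\{1,t-w\}$.
2. Compute $(\pi_t,\tilde\theta_t)=\mathrm{PLAN}(B_{[j_t,t-1]}(\varepsilon),\lambda_t,0)$ and play $\pi_t$.
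3. Update $\lambda_{t+1}=\lambda_t\exp(\alpha[\tilde g_t]_+)$.

### 3.3 Regret Analysis

The signed and strong performance measures are
$$\mathrm{Reg}=\sum_t\big(\mathrm{OPT}_t-f(\pi_t,\theta_t)\big),\qquad \mathrm{Reg}^+=\sum_t\big[\mathrm{OPT}_t-f(\pi_t,\theta_t)\big]_+,$$
$$\mathrm{Vio}=\max_{1\le i\le m}\sum_t\big(J^i(\pi_t,\theta_t)-b_i\big),\qquad \mathrm{Vio}^+=\sum_t[g(\pi_t,\theta_t)]_+.$$
Each strong measure bounds its signed version. We first collect the properties of the balls.

**Lemma 1.** *For any algorithm, with probability at least $1-\eta/2$, the following hold for all $\varepsilon\ge0$, all intervals $I\subseteq I'\subseteq[1,T]$ with $I'\neq\emptyset$, and all $t\in I'$.*

*(a) If $V(I')\le\varepsilon$, then $\hat\theta_{I'}\in B_I(\varepsilon)$.*

*(b) Some $\theta\in B_I(\varepsilon)$ satisfies $\|\theta(x)-\theta_t(x)\|\le[V(I')-\varepsilon]_+$ for all $x$.*

*(c) Every $\theta\in B_I(\varepsilon)$ satisfies $\|\theta(x)-\theta_t(x)\|\le3r_I(x)+\varepsilon+V(I')$ for all $x$.*

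*(d) If $j$ is the first episode of $I'$, then $\sum_{t'\in I'}u_{t'}(j)\le\sqrt{d|I'|}$.*

*Proof.* See Appendix A.1. ∎

**Theorem 1.** *Run Algorithm 1 with $\lambda_1=1$ and $\alpha=1/(4vT)$. For every $\xi\ge0$, with probability at least $1-\eta$,*
$$\mathrm{Reg}\le10vT,\qquad \mathrm{Vio}^+\le8vT+4vT\log(3+1/v).$$
*For $v=v_0$, both bounds are $\tilde O\big(\sqrt{dT}+(dHV)^{1/3}T^{2/3}\big)$.*

*Proof Sketch.* When the drift in a window exceeds the allowance, the optimal policy may look infeasible. The resulting loss is at most the excess drift multiplied by one plus the price. The price becomes large only after the planner has accepted violations in exchange for extra reward, and that reward pays for the loss. The full proof is in Appendix A.2. ∎

Strong regret gives no credit for extra reward, so we bound it with a fixed price.

**Theorem 2.** *Run Algorithm 1 with $\lambda_1=1/v$ and $\alpha=0$. For every $\xi\ge0$, with probability at least $1-\eta$,*
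$$\mathrm{Vio}^+\le10vT,\qquad \mathrm{Reg}^+\le8vT+\frac{8dHV}{v^2(v+\xi)}.$$
*If $\delta_t\le V/T$ for all $t$, the last term can be dropped.*

*Proof.* See Appendix A.3. ∎

For $1\le V\le T/(2dH)$, choose $v=\min\{(2dHV/(\xi T))^{1/3},(2dHV/T)^{1/4}\}$. Then $v^3(v+\xi)\ge2dHV/T$, and so
$$\max\{\mathrm{Reg}^+,\mathrm{Vio}^+\}=O\Big(\min\big\{(dHV/\xi)^{1/3}T^{2/3},\ (dHV)^{1/4}T^{3/4}\big\}\Big).\tag{4}$$
Section 5 shows that both terms are needed. Under the per-episode bound of [7], in contrast, $v=v_0$ gives the exponent $2/3$ even when $\xi=0$. Constraints therefore separate the two drift models.

## 4 Online Learning of CMDPs with Unknown Variation Budget

We now remove all knowledge of $V$, $L$ and $\xi$.

### 4.1 Random Windows and Graded Margins

Algorithm 2 runs in blocks, and later blocks have smaller maximum lengths. Within a block, it occasionally switches to a shorter window, which makes the optimistic planner explore again. A window belonging to an interval of length $\ell$ uses a margin proportional to $\rho(\ell)$.

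For an interval whose length is a power of two, its *dyadic intervals* are the interval itself, its halves, their halves, and so on.

**Algorithm 2: Sliding-window policy with unknown budget**

For blocks $k=1,2,\dots$, until episode $T$ has been played:

1. Let $\sigma$ be the next episode and $w=w_k$ the least power of two with $w\ge2T/k$. Set $\varepsilon=\rho(w)/H$ and $\lambda=1/\rho(w)$.
2. Mark $[\sigma,\sigma+w-1]$. Independently mark each of its dyadic intervals of length $\ell<w$ with probability $p_\ell=\frac1{10}\sqrt{\ell/w}$.
3. For $t=\sigma,\dots,\sigma+w-1$:
   - Let $Q_t$ be the shortest marked interval containing $t$. Let $j_t$ be its first episode and $\ell_t$ its length.
   - Compute $(\pi_t,\tilde\theta_t)=\mathrm{PLAN}\big(B_{[j_t,t-1]}(\varepsilon),\lambda,34\rho(\ell_t)\big)$ and play $\pi_t$.
   - Raise an *alarm* and end the block if $\tilde g_t>\rho(w)$, or if $\hat\theta_{[\sigma,t]}\notin B_I(\varepsilon)$ for some interval $I\subseteq[\sigma,t]$.

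Each episode requires one linear program and at most $T^2$ membership tests.

### 4.2 Regret Analysis

Define
$$N_*=\min\big\{L,\ 1+(H^2V^2T/d)^{1/3}\big\},\qquad R=\sqrt{dTN_*}.$$
Then
$$R\le\min\big\{\sqrt{dLT},\ \sqrt{dT}+(dHV)^{1/3}T^{2/3}\big\}.$$

**Theorem 3.** *With probability at least $1-\eta$, Algorithm 2 satisfies*
$$\mathrm{Vio}^+=O(\iota R)\qquad\text{and, if }\xi>0,\qquad \mathrm{Reg}^+=O(\iota^2R/\xi).$$
*The hidden constants are absolute.*

*Proof Sketch.* An alarm certifies drift larger than the allowance, which limits the number of blocks to $O(N_*)$. Before an alarm, the empirical model $\phi$ of the whole block lies in the ball of every window. This keeps the planner's predictions close to the true performance of its policies.

It remains to show that the predictions are not far below $\mathrm{OPT}_t$. A short window in a nearly stationary interval finds a policy that is nearly optimal there. Its margin makes this policy strictly feasible in $\phi$. The planner can select this policy together with $\phi$ on every sufficiently longer window, so its predictions there are almost as high. The random marks ensure that few intervals with a higher optimum are missed. The full proof is in Appendix A.4. ∎

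**Remark (zero signed violation).** Suppose a number $U\le\xi T/2$ is known to exceed the violation bound of Theorem 3. Running Algorithm 2 with thresholds $b_i-U/T$ gives $\mathrm{Vio}\le0$. The margin remains at least $\xi/2$, and by (2) the benchmark falls by at most $U/\xi$ in total. The unknown-budget theorem of [6] requires $V=O(T^{1/3})$. In that range, for fixed $S,A,H,\xi$ and large $T$, we obtain zero signed violation with regret $\tilde O(T^{7/9})$.

## 5 Lower Bounds

For $A\ge2$ Bernoulli arms and $1/A\le V\le T/A$, every algorithm has worst-case expected dynamic regret $\Omega((AV)^{1/3}T^{2/3})$ [3]. Adding a constraint with constant cost $b_1-\xi$ transfers this bound to CMDPs with any margin. Taking $\eta=1/T$ turns our upper bounds into bounds in expectation. The first two rows of Table 1 are therefore tight.

The next two results are specific to constraints. Both hold already for $H=S=m=1$.

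**Theorem 4.** *Let $A\ge2$, $V\ge1$, $\xi\in[0,1/2]$ and $(AV/T)^{1/3}\le v\le1/8$. For every algorithm, even one that knows $V$ and $\xi$, there is an instance with variation at most $V$ and Slater margin $\xi$ on which*
$$\mathbb E\,\mathrm{Vio}^+\ge\frac{vT}{32}\qquad\text{or}\qquad \mathbb E\,\mathrm{Reg}^+\ge\frac{AV}{4096\,v^2(v+\xi)}.$$

*Proof.* See Appendix A.5. ∎

This has two consequences. First, let $V\le T/(4096A)$ and take $v=\min\{(AV/(\xi T))^{1/3},(AV/T)^{1/4}\}$. Then $v^3(v+\xi)\le2AV/T$, so both alternatives are $\Omega(vT)$. This matches (4) in $T$, $V$, $A$ and $\xi$.

Second, suppose an algorithm guarantees $\mathbb E\,\mathrm{Vio}^+\le\kappa(AV)^{1/3}T^{2/3}$ for some $\kappa\ge1$. Take $v=33\kappa(AV/T)^{1/3}$. Whenever $v\le\min\{\xi,1/8\}$, some instance has
$$\mathbb E\,\mathrm{Reg}^+=\Omega\Big(\frac{(AV)^{1/3}T^{2/3}}{\kappa^2\xi}\Big).$$
Thus the factor $1/\xi$ in Theorem 3 is necessary at its level of violation, up to logarithms.

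**Theorem 5.** *For every algorithm and every $v\in(0,1/4]$, one of the following holds with $A=2$ and $\xi=0$:*

*(i) on some stationary instance, $\mathbb E\,\mathrm{Vio}>vT/4$;*

*(ii) on some instance with $\delta_t\le2v$ for all $t$, $\mathbb E\,\mathrm{Reg}\ge T/4$.*

*Proof.* See Appendix A.6. ∎

Suppose an algorithm that is not given $V$ has expected violation at most $U$ on stationary instances, where $0<U=o(T)$. Taking $v=4U/T$ shows that it has linear regret on an instance with $V\le8U=o(T)$. Knowledge of $V$ and strict feasibility can each be dropped, but not both.

## 6 Wireless Scheduling Application

Consider a sensor whose state is the Age of Information at its receiver, capped at $S$. In each slot, the sensor idles or transmits at one of $A-1$ power levels. In episode $t$, level $a$ succeeds with an unknown probability $\psi_t(a)$. A success resets the age to one, and otherwise the age grows by one, up to the cap. The reward is a fixed function of the age, and the average normalized power may not exceed $b_1>0$.

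Each triple has at most two successors, so $\Gamma=2$. Idling uses no power, so $\xi=b_1$. We may take $V=2\sum_t\max_a|\psi_t(a)-\psi_{t-1}(a)|$. Without any information about the channel's drift, Algorithm 2 achieves
$$\mathrm{Vio}^++b_1\,\mathrm{Reg}^+=\tilde O\big(H\sqrt{SAT}+H(SAV)^{1/3}T^{2/3}\big).$$
One can also constrain the fraction of slots in which the age exceeds a deadline. The margin $\xi$ then depends on the unknown channel. As long as it is positive, the same bound holds with $\xi$ in place of $b_1$.

## 7 Conclusions and Future Work

We showed that strictly feasible non-stationary CMDPs can be learned at the unconstrained rate without knowing the drift or the margin. We also determined the optimal rates without strict feasibility, where knowledge of the budget becomes necessary. The optimal dependence on $S$ and $H$ remains open. So does the question of whether the balanced rate (4), which accepts more violation for less regret, is attainable for small $\xi$ without knowing $V$.

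## A Appendix

### A.1 Proof of Lemma 1

Fix a triple $x$, a starting episode $j$ and a count $n\le T$. At each of the first $n$ visits to $x$ from episode $j$ on, subtract from the observation its conditional mean. Here the next state is encoded as an indicator vector, and visits that never occur contribute zero. This gives a martingale difference sequence.

Apply the Azuma–Hoeffding inequality to each of the at most $2^\Gamma$ sign vectors on the support. The average transition error exceeds $2\sqrt{\Gamma\iota/n}$ in $\ell_1$ norm with probability at most $2^\Gamma e^{-2\Gamma\iota}\le e^{-\iota}$. Each average reward or cost error exceeds $\sqrt{\Gamma\iota/n}$ in absolute value with probability at most $2e^{-\iota}$.

Let $\bar\theta_I(x)$ be the average of $\theta_t(x)$ over the episodes of $I$ that visit $x$. By a union bound, except with probability $3(m+1)HSAT^2e^{-\iota}$,
$$\|\hat\theta_I(x)-\bar\theta_I(x)\|\le r_I(x)\qquad\text{whenever }n_I(x)\ge1.$$
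Any two convex combinations of $\{\theta_t(x):t\in I'\}$ are within $V(I')$ of each other, and $r_{I'}\le r_I$. Hence
$$\|\hat\theta_I(x)-\theta_t(x)\|\le r_I(x)+V(I'),\qquad \|\hat\theta_I(x)-\hat\theta_{I'}(x)\|\le2r_I(x)+V(I').$$
Both inequalities also hold when $n_I(x)=0$, since then $r_I(x)\ge3$.

The second inequality gives (a), and the first gives (c). For (b), move from $\theta_t(x)$ toward $\hat\theta_I(x)$ until the ball is reached. By the first inequality, the distance moved is at most $[V(I')-\varepsilon]_+$.

For (d), let $\ell=|I'|$ and $\beta=3\sqrt{\Gamma\iota}$. Let $x_{t,h}$ be the triple visited at step $h$ of episode $t$. Each triple is visited at most once per episode, so
$$\sum_{t\in I'}\sum_hr_{[j,t-1]}(x_{t,h})\le2\beta\sum_x\sqrt{n_{I'}(x)}\le2\beta H\sqrt{SA\ell}.$$
The inner sum on the left lies in $[0,H\beta]$ and has conditional mean $u_t(j)$. By Azuma–Hoeffding, except with probability $e^{-\iota}$,
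$$\sum_{t\in I'}u_t(j)\le H\beta\sqrt\ell\,\big(2\sqrt{SA}+\sqrt\iota\big)\le\sqrt{d\ell}.$$
There are at most $T^2$ intervals. The total failure probability is at most $4(m+1)HSAT^2e^{-\iota}\le\eta/2$. ∎

### A.2 Proof of Theorem 1

We work on the event of Lemma 1. Since $v\in[v_0,1]$, we have $w\le\min\{T,2d/v^2\}$ and $\rho(w)\le v$. Put
$$D_t=V([j_t,t]),\qquad z_t=H[D_t-\varepsilon]_+.$$
Each increment $\delta_{t'}$ appears in at most $w$ of the sums $D_t$. Therefore
$$\sum_tz_t\le H\sum_tD_t\le\frac{2dHV}{v^2}\le vT.\tag{5}$$

Split $[1,T]$ into at most $2T/w$ intervals of length at most $w$. If $t$ lies in the interval starting at $j$, then $j_t\le j$, so $u_t(j_t)\le u_t(j)$. Lemma 1(d) gives $\sum_tu_t(j_t)\le2T\rho(w)\le2vT$. By (1) and Lemma 1(c),
$$\sum_t\mathrm{dist}_{\pi_t}(\theta_t,\tilde\theta_t)\le\sum_t\big(3u_t(j_t)+v+HD_t\big)\le8vT.\tag{6}$$

By Lemma 1(b), the ball of episode $t$ contains a model $\theta'_t$ with $\mathrm{dist}_\pi(\theta_t,\theta'_t)\le z_t$ for every $\pi$. Apply (3) to $\theta'_t$ and an optimal policy of episode $t$. Writing $y_t=[\tilde g_t]_+$, we obtain
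$$\mathrm{OPT}_t-\tilde f_t\le z_t+\lambda_t(z_t-y_t),\qquad y_t\le z_t+1/\lambda_t.\tag{7}$$
Inequalities (5)–(7) hold for any positive prices.

Now let $\lambda_1=1$ and $\alpha=1/(4vT)$. Since $0\le\alpha y_t\le1$, we have $0\le\lambda_{t+1}-\lambda_t\le2\alpha\lambda_ty_t$. Hence $\sum_t\lambda_ty_t\ge2vT(\lambda_{T+1}-1)$. Summing (7) and using (5),
$$-T\le\sum_t(\mathrm{OPT}_t-\tilde f_t)\le vT+vT\lambda_{T+1}-2vT(\lambda_{T+1}-1)=vT(3-\lambda_{T+1}).$$
The right side is at most $2vT$, so (6) gives $\mathrm{Reg}\le10vT$.

The same display gives $\lambda_{T+1}\le3+1/v$. Thus $\sum_ty_t=4vT\log\lambda_{T+1}\le4vT\log(3+1/v)$. Adding (6) proves the bound on $\mathrm{Vio}^+$. ∎

### A.3 Proof of Theorem 2

With $\lambda_t=1/v$, inequality (7) gives $y_t\le z_t+v$. Together with (5) and (6), this yields $\mathrm{Vio}^+\le10vT$.

Inequality (7) also gives $\mathrm{OPT}_t-\tilde f_t\le2z_t/v$. If $\xi>0$, we claim that $\mathrm{OPT}_t-\tilde f_t\le2z_t/\xi$ as well. This is trivial when $z_t>\xi$. Otherwise, take the policy from (2) with $\mu=z_t$. It is feasible in $\theta'_t$, where its reward is at least $\mathrm{OPT}_t-z_t/\xi-z_t$. The claim follows from (3) with $y=0$.

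In all cases, therefore,
$$[\mathrm{OPT}_t-\tilde f_t]_+\le\frac{2z_t}{\max\{v,\xi\}}\le\frac{4z_t}{v+\xi}.$$
Summing and using (5) and (6) proves the regret bound.

Finally, if $\delta_t\le V/T$ for all $t$, then $D_t\le wV/T\le2dV/(v^2T)\le\varepsilon$. In that case every $z_t$ is zero. ∎

### A.4 Proof of Theorem 3

Call an interval $I\subseteq[1,T]$ *calm* if $HV(I)\le\rho(|I|)$. Singletons are calm, and so are subintervals of calm intervals. Write $\mathrm{OPT}(I)=\max_{t\in I}\mathrm{OPT}_t$.

Call a dyadic interval *live* if it is marked and at least half of its episodes lie in no shorter marked interval. This property depends only on the marks of its block.

For a block starting at $\sigma$, let $\mathcal Q(\ell,e)$ list its calm dyadic intervals of length $\ell$ that are contained in $[\sigma,e]$. Order the list by decreasing $\mathrm{OPT}(\cdot)$, breaking ties by position. Put $n_\ell=\lceil20\iota\sqrt{w/\ell}\rceil$.

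**Lemma 2.** *With probability at least $1-\eta/2$, the following hold in every block.*

*(a) $\sum_{Q\text{ marked}}\sqrt{d|Q|}\le4\iota\sqrt{dw}$.*

*(b) For all dyadic lengths $\ell<w$ and all $e\le T$, if $\mathcal Q(\ell,e)$ has at least $n_\ell$ members, then one of its first $n_\ell$ members is live.*

*Proof.* Condition on the history before the block. This fixes $\sigma$, $w$ and all the lists, and leaves the marks independent. The number of dyadic lengths below $w$ is at most $\log_2(4T)\le\min\{\iota,2T\}$.

The number $M_\ell$ of marks of length $\ell$ is binomial with mean $\frac1{10}\sqrt{w/\ell}$. Since $\mathbb Ee^{M_\ell}\le e^{2\mathbb EM_\ell}$, we have $M_\ell\le\frac15\sqrt{w/\ell}+\iota$ except with probability $e^{-\iota}$. On these events, the sum in (a) is at most $\sqrt{dw}\,(1+\iota/5+2.5\iota)\le4\iota\sqrt{dw}$.

Next, fix a dyadic interval of length $\ell<w$. The expected fraction of it covered by shorter marks is at most $\frac1{10}\sum_{i\ge1}2^{-i/2}<\frac14$. Its own mark is independent of these. By Markov's inequality, it is live with probability at least $p_\ell/2$. These events are independent for disjoint intervals. Hence (b) fails for a given pair $(\ell,e)$ with probability at most $e^{-n_\ell p_\ell/2}\le e^{-\iota}$.

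There are at most $T$ blocks, so the total failure probability is at most $4T^3e^{-\iota}\le\eta/2$. ∎

From now on, we assume the events of Lemmas 1 and 2. The rest of the proof is deterministic.

**Step 1: The number of blocks.** Suppose that $V([\sigma,t])\le\varepsilon$. By Lemma 1(b), $\theta_t$ belongs to the planning ball of episode $t$. Since $\theta_t$ has a feasible policy, (3) with $y=\mu$ gives $\tilde g_t\le\rho(w)$. By Lemma 1(a), all membership tests pass as well. Thus an alarm in block $k$ implies that the variation inside that block exceeds
$$\rho(w_k)/H\ge\sqrt{dk/(4T)}/H.$$

Let $N$ be the number of blocks and $N'$ the number of alarms. Then $N'\le L-1$, and
$$HV\ge\sum_{k=1}^{N'}\sqrt{\frac{dk}{4T}}\ge\frac13\sqrt{\frac dT}\,(N')^{3/2}.$$
A block that reaches its full length has at least $2T/N$ episodes, so there are at most $N/2$ such blocks. Every other block, except possibly the last, ends in an alarm. Therefore $N\le2N'+2\le5N_*$. It follows that
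$$N\le\sqrt{NT}=O(R),\qquad \sum_{k\le N}\sqrt{dw_k}\le4\sqrt{dTN}=O(R).\tag{8}$$

Group the episodes of each block by the interval $Q_t$. Lemma 1(d), Lemma 2(a) and (8) give
$$\sum_t\big(u_t(j_t)+\rho(\ell_t)\big)\le2\sum_{\text{blocks}}\ \sum_{Q\text{ marked}}\sqrt{d|Q|}=O(\iota R).\tag{9}$$

**Step 2: Cells.** Partition $[1,T]$ from left to right into maximal calm intervals. Let $n$ be the number of non-final pieces. For each such piece $I$, its extension $I^+$ by one episode satisfies
$$HV(I^+)>\rho(|I|+1)\ge\sqrt{d/(2|I|)}.$$
The sums $V(I^+)$ involve disjoint sets of increments. Hence $n\le L-1$, and Jensen's inequality gives $HV\ge n^{3/2}\sqrt{d/(2T)}$. There are thus at most $2N_*$ pieces.

Discard the last episode of every block. By (8), these episodes contribute $O(R)$ to regret and violation. Intersect the shortened blocks with the calm pieces, and call the nonempty intersections *cells*. Cells are calm, and there are at most $7N_*$ of them. By Cauchy–Schwarz,
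$$\sum_{\text{cells }C}\sqrt{d|C|}=O(R).\tag{10}$$
All sums over $t$ below range over episodes in cells.

**Step 3: Prediction error and violation.** Consider a block $[\sigma,\tau]$ with $\tau>\sigma$, and put $\phi=\hat\theta_{[\sigma,\tau-1]}$. No alarm was raised after episode $\tau-1$, so
$$\phi\in B_I(\varepsilon)\qquad\text{for every interval }I\subseteq[\sigma,\tau-1].\tag{11}$$
This includes the empty interval, whose ball contains every model.

Let $t$ lie in a cell $C$ of this block, and let $j$ be the first episode of $C$. Both $\tilde\theta_t$ and $\phi$ belong to $B_{[j_t,t-1]}(\varepsilon)$. Also, $\phi\in B_{[j,t-1]}(\varepsilon)$. By the definition of the ball and Lemma 1(c),
$$\|\tilde\theta_t(x)-\phi(x)\|\le4r_{[j_t,t-1]}(x)+2\varepsilon,\qquad \|\phi(x)-\theta_t(x)\|\le3r_{[j,t-1]}(x)+\varepsilon+V(C).$$
Since $H\varepsilon=\rho(w)\le\rho(\ell_t)$, inequality (1) gives
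$$\mathrm{dist}_{\pi_t}(\theta_t,\tilde\theta_t)\le4u_t(j_t)+3u_t(j)+3\rho(\ell_t)+\rho(|C|).$$
Summing with (9), (10) and Lemma 1(d), we obtain
$$\sum_t\mathrm{dist}_{\pi_t}(\theta_t,\tilde\theta_t)=O(\iota R).\tag{12}$$
No episode in a cell raises an alarm, so $\tilde g_t\le\rho(w)\le\rho(\ell_t)$. Together with (9) and (12), this proves $\mathrm{Vio}^+=O(\iota R)$.

**Step 4: A short window bounds the predictions of longer windows.** Assume from now on that $\xi>0$.

**Lemma 3.** *Let $Q\subseteq[\sigma,\tau-1]$ be a live and calm dyadic interval of length $\ell$. Every $t'\in[\sigma,\tau-1]$ with $\ell_{t'}\ge4\ell$ satisfies*
$$\tilde f_{t'}\ge\mathrm{OPT}(Q)-52\rho(\ell)/\xi.$$

*Proof.* Write $\rho=\rho(\ell)$, and note that $H\varepsilon=1/\lambda\le\rho$. If $35\rho>\xi$, the right side is negative and there is nothing to prove. Assume $35\rho\le\xi$.

At least $\ell/2$ episodes $t\in Q$ have $Q_t=Q$. By Lemma 1(d), one of them has $u_t(j_t)\le2\rho$. Fix this $t$, and let $B=B_{[j_t,t-1]}(\varepsilon)$.

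Apply (2) with $\mu=35\rho$ at an episode of $Q$ that attains $\mathrm{OPT}(Q)$. Since $Q$ is calm, Lemma 1(b) and (1) give a model in $B$ whose values are within $\rho$ of that episode's values. So there is a pair $(\pi,\theta)\in\Pi\times B$ with
$$g(\pi,\theta)\le-34\rho,\qquad f(\pi,\theta)\ge\mathrm{OPT}(Q)-35\rho/\xi-\rho.$$
Episode $t$ uses the margin $34\rho$. By (3) with $y=0$,
$$\tilde g_t\le-33\rho,\qquad \tilde f_t\ge\mathrm{OPT}(Q)-35\rho/\xi-\rho.$$

By (11), both $\tilde\theta_t$ and $\phi$ lie in $B$. By Lemma 1(c) and (1), each is within
$$3u_t(j_t)+H\varepsilon+HV(Q)\le8\rho$$
of $\theta_t$ in $\mathrm{dist}_{\pi_t}$. Hence $\mathrm{dist}_{\pi_t}(\tilde\theta_t,\phi)\le16\rho$. Using $\xi\le1$, we get
$$g(\pi_t,\phi)\le-17\rho\le-34\rho(\ell_{t'}),\qquad f(\pi_t,\phi)\ge\mathrm{OPT}(Q)-52\rho/\xi.$$

By (11), $\phi$ also lies in the planning ball of episode $t'$, whether $t'$ comes before or after $t$. Applying (3) at episode $t'$ to the pair $(\pi_t,\phi)$ with $y=0$ proves the lemma. ∎

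**Step 5: Regret.** Put $\gamma_t=\xi[\mathrm{OPT}_t-\tilde f_t]_+/52$. By (12), it suffices to show that $\sum_t\gamma_t=O(\iota^2R)$.

If $\gamma_t>0$, define the *scale* of $t$ as the least power of two $\ell$ with $\rho(\ell)<\gamma_t$. Since $\rho(1)>\gamma_t$, we have $\ell\ge2$ and $\gamma_t\le\sqrt2\,\rho(\ell)$. Let $C$ be the cell of $t$. There are three cases.

*Case 1: $\ell_t<4\ell$.* Then $\ell_t\le2\ell$, so $\gamma_t\le2\rho(\ell_t)$. By (9), these episodes contribute $O(\iota R)$.

In the other two cases, $4\ell\le\ell_t\le w$. Let $Q$ be the dyadic interval of length $\ell$ that contains $t$.

*Case 2: $Q\not\subseteq C$.* For given $C$ and $\ell$, at most $\min\{|C|,2\ell\}$ episodes are of this kind. Summing over powers of two gives
$$\sum_\ell\min\{|C|,2\ell\}\sqrt{2d/\ell}=O\big(\sqrt{d|C|}\big).$$
By (10), the total contribution is $O(R)$.

*Case 3: $Q\subseteq C$.* Then $Q$ belongs to $\mathcal Q(\ell,\tau-1)$. Suppose it is not among the first $n_\ell$ members. Lemma 2(b) then gives a live member $Q'$ with $\mathrm{OPT}(Q')\ge\mathrm{OPT}(Q)\ge\mathrm{OPT}_t$. By Lemma 3, $\gamma_t\le\rho(\ell)$, which contradicts the definition of the scale.

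Hence each block has at most $n_\ell\,\ell\le21\iota\sqrt{w\ell}$ episodes of scale $\ell$ in Case 3. They contribute at most $30\iota\sqrt{dw}$. There are at most $\iota$ scales below $w$, so (8) bounds the total by $O(\iota^2R)$.

Adding the three cases completes the proof of Theorem 3. ∎

### A.5 Proof of Theorem 4

Let $b_1=1/2$ and $n=A-1$. Action $0$ has reward $0$ and deterministic cost $1/2-\xi$. Actions $1,\dots,n$ have reward $1$ and Bernoulli costs. In the *baseline*, all these costs have mean $1/2+v$. A *pulse* lowers one mean to $1/2$ for a segment of episodes. The Slater margin is always $\xi$.

Let $p_t$ be the probability that $\pi_t$ gives to action $0$, and put $\gamma=v/(v+\xi)$. Call episode $t$ *bold* if $p_t\le\gamma/2$. A bold episode in the baseline has violation $v-(v+\xi)p_t\ge v/2$. During a pulse $\mathrm{OPT}_t=1$, so an episode that is not bold has regret $p_t>\gamma/2$.

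Set
$$G=\Big\lfloor\frac V{2v}\Big\rfloor\ge\frac V{4v},\qquad \ell=\Big\lfloor\frac n{32v^2}\Big\rfloor\ge\frac A{128v^2},\qquad K=\Big\lfloor\frac T{G\ell}\Big\rfloor.$$
Since $v^3\ge AV/T$, we have $G\ell\le T$. Thus $K\ge1$ and $GK\ell\ge T/2$. Divide the first $GK\ell$ episodes into $G$ consecutive groups, each consisting of $K$ segments of length $\ell$. Use the baseline on any remaining episodes.

We fix the instance one group at a time. Given the earlier groups, consider the expected number of bold episodes in the current group if it follows the baseline.

If this number is at least $K\ell/4$, keep the baseline. The group contributes at least $K\ell v/8$ to $\mathbb E\,\mathrm{Vio}^+$.

Otherwise, some segment has fewer than $\ell/4$ bold episodes in expectation. In that segment, some action among $1,\dots,n$ is played at most $\ell/n$ times in expectation. Place a pulse on this action and segment. Compare the laws of the history, including the DM's randomness, up to the end of the segment. By the chain rule, the KL divergence of the baseline law from the pulsed law is at most
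$$\frac\ell n\,\mathrm{kl}\big(\tfrac12+v,\tfrac12\big)\le\frac{4v^2\ell}n\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The pulsed segment therefore has at most $\ell/2$ bold episodes in expectation. It contributes at least $\ell\gamma/4$ to $\mathbb E\,\mathrm{Reg}^+$.

The construction uses only expectations, so the instance is fixed in advance. Later groups do not affect earlier contributions, and the total variation is at most $2vG\le V$.

If at least half of the groups keep the baseline, then $\mathbb E\,\mathrm{Vio}^+\ge GK\ell v/16\ge vT/32$. Otherwise,
$$\mathbb E\,\mathrm{Reg}^+\ge\frac{G\ell\gamma}8\ge\frac{AV}{4096\,v^2(v+\xi)}.$$
∎

### A.6 Proof of Theorem 5

Let $b_1=1/2$. Action $0$ has reward $0$ and deterministic cost $1/2$. Action $1$ has reward $1$ and a Bernoulli cost. Let $Y=\sum_t\pi_t(1)$, where $\pi_t(1)$ is the probability of choosing action $1$ in episode $t$.

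In the stationary instance, the cost of action $1$ has mean $1/2+v$. Then $\mathrm{Vio}=vY$. If (i) fails, $\mathbb EY\le T/4$.

Now draw the mean cost of action $1$ in advance, independently for each episode and uniformly from $\{1/2,\ 1/2+2v\}$. Every realization has $\xi=0$ and $\delta_t\le2v$. Averaged over this draw, the costs of action $1$ are independent Bernoulli variables with mean $1/2+v$. The DM's history thus has the same law as in the stationary instance, and again $\mathbb EY\le T/4$.

In each episode, $\mathrm{OPT}_t=1$ with probability $1/2$, and $\mathrm{OPT}_t=0$ otherwise. Since $\mathrm{Reg}=\sum_t\mathrm{OPT}_t-Y$, the averaged regret is at least $T/2-T/4$. Some fixed realization therefore satisfies (ii). ∎
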